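# Swap Resolution: Exact Multi-Draft Speculative Sampling via Random Relabeling

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-draft speculative sampling, a verifier sees $n$ tokens from a cheap draft model and must output one token with the law of the target model. The verifier that returns a drafted token most often is called the optimal transport (OT). For i.i.d. drafts over a vocabulary of size $V$, Thomas and Pal showed that convex minimization in at most $V$ variables approximates the OT to any accuracy. Their proof passes through LP duality, bipartite flows and polymatroids. In this work, we give an elementary proof of a stronger theorem: the OT can be computed *exactly*, in $O(V\log V+nV)$ arithmetic operations. We start from the rule that picks the draft with the largest likelihood ratio, and correct it in one pass by randomly relabeling pairs of tokens. The same pass produces a set that certifies optimality. Finally, we recover the convex programs and error bounds of Thomas and Pal as short consequences.

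## 1 Introduction

Speculative sampling (Chen et al., 2023; Leviathan et al., 2023) speeds up a large language model by letting a small model guess its next token. A verification step keeps or replaces the guess so that the output has the correct law. In the **multi-draft** setting there are $n$ guesses, and time is saved whenever any one of them is kept.

Sun et al. (2023) described the best verifier by an exponentially large **optimal transport linear program (OTLP)**. For i.i.d. drafts, Hu et al. (2025) computed its optimal value efficiently, but not an optimal solution. The main theorem of Thomas and Pal (2025) addresses this gap. Their algorithm, **global resolution**, comes within $15\tau$ of the target law and within $10\tau$ of optimal acceptance, for any tolerance $\tau>0$.

Their proof spans eight appendices. It uses total unimodularity, complementary slackness, Gale's feasibility theorem, the greedy polymatroid algorithm and the Brøndsted–Rockafellar theorem, followed by two truncation analyses.

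**Our main contribution is a short proof of this theorem, with both errors equal to zero, that uses only sorting and finite probability.** Specifically:

- We show that randomly relabeling two tokens moves a prescribed amount of selection probability between them and affects no other token (Lemma 4.1).
- We show that one greedy pass of such moves gives an exact OT in $O(V\log V+nV)$ operations (Theorem 5.1). The complete proof is Sections 3.2–3.3 and Appendices A–B. It also proves the formula of Hu et al., which we do not assume.
- We recover the theorem in its original convex form, with the same residuals and objective functions and slightly better constants (Section 6). The exact algorithm does not depend on this part.

## 2 Related Work

Within speculative sampling, our closest predecessor is Thomas and Pal (2025). Selecting one draft and then running single-draft verification is the canonical decomposition of Khisti et al. (2025). The set function $\psi$ below, and its minimization by sorting likelihood ratios, are due to Hu et al. (2025). Our initial rule is the one-token case of the greedy rule of Thomas et al. (2026). Bullo et al. (2026) randomize the rank of the selected draft. Chen et al. (2026) find the best verifier among those that examine drafts one at a time, which can fall short of the OT. We know of no earlier exact near-linear algorithm for the unrestricted problem.

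Outside speculative sampling, choosing one of $n$ i.i.d. samples with a prescribed law is the problem of implementing a symmetric *reduced-form auction*. Border (1991) characterized the attainable laws. Hart and Reny (2015) and Kleiner et al. (2021) express this characterization through stochastic dominance and majorization. Cai et al. (2011) and Alaei et al. (2019) implement any attainable law in polynomial time, so their results would also give an exact verifier once an optimal law is known.

Our two devices also have precedents. Pairwise transfers are the classical tool of majorization (Hardy et al., 1934; see Shiraishi, 2020, for weighted majorization). Resampling the inputs of a rule without changing their law appears in Hartline and Lucier (2010). Our contribution is to combine these into a single pass that finds the optimal law, a rule realizing it, and a certificate of optimality. None of the results in this section is assumed in our proofs.

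## 3 Background on Multi-Draft Verification

### 3.1 The Optimal Transport Problem

Let $p$ and $q$ be the target and draft distributions on $\mathcal V=[V]$, where $[k]=\{1,\dots,k\}$ and $[0]=\emptyset$. Zero probabilities are allowed, so top-$k$ drafting is included. For a vector $r$ and a set $H$, we write $r(H)=\sum_{i\in H}r(i)$.

The drafts $X=(X_1,\dots,X_n)$ have law $p_{\rm draft}(\omega)=\prod_a q(\omega_a)$. A verifier draws an output $Y$ from a conditional distribution $\pi(\cdot\mid X)$. The OTLP maximizes the **acceptance rate** $\mathbb P(Y\in\operatorname{set}(X))$ subject to $Y\sim p$. We denote its value by $\alpha^*$ and call any maximizer an **OT**. Decoding needs only the **slice** $\pi(\cdot\mid\omega)$ at the observed tuple $\omega$.

The theorem we reprove is the following. In the source it consists of Theorems 6.4 and 6.5 and Lemma 6.6, with the residuals of Theorem 6.2. Section 6 gives its detailed form.

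**Theorem 3.1 (Thomas and Pal, 2025).** *Fix $\tau>0$. There is a verifier whose output law is within $15\tau$ of $p$ in L1 distance and whose acceptance rate is within $10\tau$ of $\alpha^*$. Each of its slices is obtained by $O(V\log V)$ preprocessing and approximate minimization of an explicit convex function of at most $V$ variables.*

### 3.2 The Subset Upper Bound

For $H\subseteq\mathcal V$, put $\psi(H)=p(H)-q(H)^n$. If $Y\in\operatorname{set}(X)$, then either $Y\in H$ or $X\notin H^n$. A union bound therefore gives

$$\alpha^*\le 1+\psi(H).\tag{1}$$

### 3.3 From Selectors to Verifiers

A **selector** is a randomized rule that looks at $X$ and chooses a position $A\in[n]$. Its **law** is $r(i)=\mathbb P(X_A=i)$.

A selector gives a verifier through the usual single-draft correction. Keep the selected token $i$ with probability $\kappa(i)=\min\{1,p(i)/r(i)\}$, and otherwise output a sample from $\rho\propto(p-r)_+$. (Set $\kappa(i)=1$ if $r(i)=0$, and $\rho=0$ if $r=p$.) The probability of resampling is

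$$D(r)=\sum_i\big(r(i)-p(i)\big)_+=\sum_i\big(p(i)-r(i)\big)_+ .$$

Hence the output has law $\min(p,r)+(p-r)_+=p$, and the acceptance rate is at least $1-D(r)$. By (1), **the verifier is an OT as soon as some set $H$ satisfies**

$$D(r)=-\psi(H).\tag{2}$$

## 4 Moving Probability By Random Swaps

To reach (2), we need to adjust the law of a selector. We do this by showing the selector slightly altered tokens.

For tokens $i\ne j$ and $0<t\le\min\{q(i),q(j)\}$, the **swap** $(i,j,t)$ is the following random relabeling. It changes $i$ to $j$ with probability $t/q(i)$, changes $j$ to $i$ with probability $t/q(j)$, and otherwise changes nothing. Under $q$, mass $t$ moves in each direction, so relabeled drafts are still i.i.d. from $q$. The next lemma computes the effect on a selector (proof in Appendix A).

**Lemma 4.1 (Swap Lemma).** *Let $\sigma$ be a selector with law $r$. Suppose $q(i),q(j),\delta>0$ and*

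$$\frac{r(i)+\delta}{q(i)}\le\frac{r(j)-\delta}{q(j)}.\tag{3}$$

*Then $(i,j,t)$ is a swap for*

$$t=\frac{\delta}{r(j)/q(j)-r(i)/q(i)}.\tag{4}$$

*Apply it independently to each entry of $X$, obtaining $X'$, and choose the position that $\sigma$ chooses on $X'$. The law of this new selector is $r$, except that $r(i)$ increases by $\delta$ and $r(j)$ decreases by $\delta$.*

The relabeled tuple only determines the position. The selected token is the *original* draft at that position.

## 5 Exact Near-Linear Sampling via Swap Resolution

Call a token $i$ **over** if $r(i)>p(i)$ and **under** if $r(i)<p(i)$. Swap resolution has three steps.

1. We sort tokens by increasing $p(i)/q(i)$, and start from the selector that picks the largest drafted token.
2. We scan the tokens in order. Each over token passes its excess to earlier under tokens for as long as it can. The sorting guarantees (3), so a swap realizes each transfer.
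3. We apply the correction of Section 3.3 to the resulting selector.

**Algorithm 1: Swap Resolution**

```
Input:  p, q, n, drafted tuple ω
Output: verified token

1  Number the tokens so that p(i)/q(i) is nondecreasing (ratio ∞ if q(i) = 0)
2  r(i) ← q([i])^n − q([i−1])^n for every i
3  for j = 1, ..., V:
4      while j is over and some i < j is under:
5          take the largest such i, and set δ ← min{p(i) − r(i), r(j) − p(j)}
6          record the swap (i, j, t), with t given by (4)
7          r(i) ← r(i) + δ;   r(j) ← r(j) − δ
8  Apply the recorded swaps, newest first, independently to each entry of a copy of ω
9  A ← the first position holding the largest entry of the copy
10 Return ω_A with probability κ(ω_A), and otherwise a sample from ρ
```

**Theorem 5.1 (Exact Optimal Transport).** *For all $p$, $q$ and $n\ge1$, Algorithm 1 is an OT. Its output has law exactly $p$, and its acceptance rate is exactly*

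$$\alpha^*=1+\min_{H\subseteq\mathcal V}\psi(H).$$

*Running the algorithm, or computing a whole slice $\pi(\cdot\mid\omega)$, takes $O(V\log V+nV)$ operations.*

We count arithmetic operations, comparisons and uniform random draws at unit cost. The proof is in Appendix B. The idea is to look at the last token $h$ that remains over. No earlier token can be under, and no mass has left $[h]$, so $H=[h]$ satisfies (2).

For example, take $n=2$, $q$ uniform on three tokens, and $p=(1,8,9)/18$. The initial law is $(2,6,10)/18$. The scan records one swap, which exchanges labels $2$ and $3$ with probability $1/4$ and gives $r=(2,7,9)/18$. Then $D(r)=1/18=-\psi(\{1\})$, so $\alpha^*=17/18$.

Thus, one algorithm meets both error bounds of Theorem 3.1 for every $\tau$ at once, with no minimization step.

## 6 Recovering Global Resolution

Theorem 3.1 also asserts that particular convex programs give a good verifier. We now deduce this from Theorem 5.1. The programs, and the general form of the three statements below, are those of Thomas and Pal. A dummy token, which also appears in their Appendix J, lets us treat their outer and inner systems together.

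### 6.1 Residuals from the Scan

Fix any minimizer $H$ of $\psi$. If $\alpha^*=1$, we take $H=\emptyset$, which avoids a division by zero in the residual distribution. Let the dummy token $0$ stand for rejection, and define the **options** of a tuple by

$$N(\omega)=\begin{cases}\operatorname{set}(\omega)\setminus H,&\omega\notin H^n\quad\text{(outer)},\\ \operatorname{set}(\omega)\cup\{0\},&\omega\in H^n\quad\text{(inner)}.\end{cases}$$

A **split** is a nonnegative array $S_{i,\omega}$ that vanishes for $i\notin N(\omega)$ and satisfies $\sum_{i\in N(\omega)}S_{i,\omega}=p_{\rm draft}(\omega)$. Its row sums are $s(i)=\sum_\omega S_{i,\omega}$ for $i\in\mathcal V$.

A vector $b$ is **feasible** if it is the row-sum vector of a split, equals $p$ on $H$, and is at most $p$ elsewhere. In the language of Thomas and Pal, this says that the outer and inner systems are solvable with residuals $p-b$. Their $p_i$ is our $b(i)$. The scan has already found such a vector (proof in Appendix C).

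**Lemma 6.1 (Residuals).** *Let $r$ be the final law in Algorithm 1. Then $b=\min(p,r)$ is feasible. If $H$ is a prefix of the sorted order, then for every $j\notin H$,*

$$b(j)=p(j)+m_{j-1}-m_j,\qquad\text{where}\quad m_k=\min_{W\supseteq[k]}\psi(W)=\min_{l\ge k}\psi([l])\quad(k\ge|H|).$$

These are exactly the values that global resolution obtains from polymatroid theory. Computing them takes one sort, $V$ evaluations of an $n$th power, and $O(V)$ further operations.

### 6.2 One Convex Solver for Both Systems

Fix any feasible $b$. Let $(U,\Omega)$ be $(\mathcal V\setminus H,\ \mathcal V^n\setminus H^n)$ for the outer system, or $(H,H^n)$ for the inner system. For a truncation set $T\subseteq U$, put

$$\Omega_T=\{\omega\in\Omega:N(\omega)\subseteq T\cup\{0\}\},\qquad \eta_T=p_{\rm draft}(\Omega\setminus\Omega_T).$$

For $x\in\mathbb R^U$, with $x_0=0$, define

$$F_T(x)=\sum_{\omega\in\Omega_T}p_{\rm draft}(\omega)\log\sum_{i\in N(\omega)}e^{x_i}-\sum_{i\in T}b(i)x_i,$$

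$$S^x_{i,\omega}=p_{\rm draft}(\omega)\,\frac{e^{x_i}\,\mathbf 1[i\in N(\omega)]}{\sum_{j\in N(\omega)}e^{x_j}}\qquad(\omega\in\Omega).$$

The function $F_T$ is convex, since log-sum-exp is, and it depends only on the coordinates in $T$. In the outer case it is the function $\Phi_T$ of Thomas and Pal, and $\eta_T=1-q(H\cup T)^n$ is their $\epsilon_T$. In the inner case it is their $\Theta_T$, and $\eta_T=q(H)^n-q(T)^n$ is their $\gamma_T$.

The next statement contains their Theorems 6.4 and 6.5, with $2\eta_T$ in place of $3\eta_T$ (proof in Appendix D).

**Theorem 6.2 (Convex Solver).** *In either system, $\inf_x\|\nabla F_T(x)\|_1\le\eta_T$. Moreover, every $x$ satisfies*

$$\sum_{i\in U}\Big|\sum_{\omega\in\Omega}S^x_{i,\omega}-b(i)\Big|\le\|\nabla F_T(x)\|_1+2\eta_T.$$

### 6.3 Error Bounds

The outer and inner arrays $S^x$ together form a split. We obtain a verifier by redistributing the mass of the dummy according to $\rho_b=(p-b)/(1-\alpha^*)$, with $\rho_b=0$ if $\alpha^*=1$. The following is proved in Appendix E.

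**Lemma 6.3 (Error Propagation).** *Let $S$ be a split whose row sums have L1 distance $e_{\rm out}$ from $b$ on $\mathcal V\setminus H$, and $e_{\rm in}$ on $H$. Then*

$$C_{i,\omega}=S_{i,\omega}+S_{0,\omega}\,\rho_b(i)$$

*is a joint law on $\mathcal V\times\mathcal V^n$ with second marginal $p_{\rm draft}$. Its first marginal is within $e_{\rm out}+2e_{\rm in}$ of $p$ in L1 distance, and its acceptance rate is within $e_{\rm in}$ of $\alpha^*$.*

In each system, choose $T$ with $\eta_T\le\tau$ and then $x$ with $\|\nabla F_T(x)\|_1\le3\tau$. By Theorem 6.2, such an $x$ exists, and $e_{\rm out},e_{\rm in}\le5\tau$. The two errors are therefore at most $15\tau$ and $5\tau$. The slice at $\omega$ requires only the system containing $\omega$. This proves Theorem 3.1 in its original form.

We note one discrepancy in the source. Its derivation of $15\tau$ uses gradient norm at most $2\tau$, which our threshold covers, while its pseudocode prints the threshold $5\tau$. At that threshold, its lemmas give errors $24\tau$ and $16\tau$, and ours give $21\tau$ and $7\tau$.

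## 7 Conclusion

For i.i.d. drafts, an optimal verifier relabels the drafts at random, picks the position with the largest label, and applies the single-draft correction. One scan builds the relabeling and certifies that it is optimal, and the guarantees of global resolution follow. The swap lemma uses the product form of $p_{\rm draft}$, so we do not address the auxiliary results of Thomas and Pal for general draft distributions. Future work could look for a similar move for drafts sampled without replacement.

## Reproducibility Statement

All results are proved in Section 3 and Appendices A to E, and Algorithm 1 specifies the sampler completely. Running times are operation counts in exact arithmetic. We ran no experiments and make no claims about wall-clock time or floating-point error.

## A Proof of the Swap Lemma

Here, we prove Lemma 4.1 by running the swap backwards.

*Proof.* Rearranging (3) gives $t>0$ and $t/q(i)+t/q(j)\le1$, so the swap is well defined.

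Each pair $(X_a,X'_a)$ equals $(i,j)$ with probability $t$, equals $(j,i)$ with probability $t$, and otherwise has equal entries. These pairs are independent, so $(X,X')$ has the same law as $(X',X)$. We may therefore draw $X'\sim p_{\rm draft}$ first, let $\sigma$ choose $A$ from $X'$, and only then generate $X$ by applying the swap to $X'$ with fresh coins.

In this description, $X'_A$ has law $r$, and $X_A$ is the result of applying the swap to it. Only tokens $i$ and $j$ are affected, and the net probability moved from $j$ to $i$ is

$$r(j)\frac{t}{q(j)}-r(i)\frac{t}{q(i)}=\delta.\qquad\blacksquare$$

## B Optimality and Runtime of Swap Resolution

Here, we prove Theorem 5.1.

*Proof.* Each transfer moves two coordinates of $r$ toward $p$ without overshooting, and at least one of them reaches $p$. So a token that is over (or under) at some time was also over (or under) at all earlier times, and there are at most $V$ transfers.

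**The vector $r$ is always the law of a selector.** The largest draft lies in $[i]$ with probability $q([i])^n$. Line 2 therefore gives the law of the selector that picks the first position holding the largest draft.

At a transfer we have $r(j)>0$, so $q(j)>0$. Then $q(i)>0$ as well, since $i<j$ and tokens with $q=0$ are sorted last. The choice of $\delta$ and the sorting give

$$\frac{r(i)+\delta}{q(i)}\le\frac{p(i)}{q(i)}\le\frac{p(j)}{q(j)}\le\frac{r(j)-\delta}{q(j)}.$$

By Lemma 4.1, applying the recorded swap before the current selector realizes the updated $r$. By induction, lines 8–9 form a selector whose law is the final $r$.

**The final law satisfies (2).** If no token ends over, then $D(r)=0=-\psi(\emptyset)$. Otherwise, let $h$ be the largest token that ends over, and put $H=[h]$.

Token $h$ was still over when round $j=h$ finished. Hence no token of $H$ was under at that time, or at any later time. Transfers up to that round have both endpoints in $H$. Later transfers go from some $j>h$ to an under token, so they have neither endpoint in $H$. Thus $r(H)$ keeps its initial value $q(H)^n$. At the end, $r\ge p$ on $H$ and $r\le p$ outside $H$, so

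$$D(r)=r(H)-p(H)=q(H)^n-p(H)=-\psi(H).$$

By Section 3.3, the algorithm is an OT and $\alpha^*=1+\psi(H)$. By (1), this $H$ minimizes $\psi$ over all subsets.

**Runtime.** Lines 1–2 cost $O(V\log V+nV)$. The scan costs $O(V)$ if the under tokens seen so far are kept on a stack. Lines 8–10 cost $O(nV)$.

To compute a slice, let $\mu_a$ be the law of the final label at position $a$. It starts as a point mass at $\omega_a$, and each swap updates two coordinates, so all the $\mu_a$ together cost $O(nV)$. Given $\omega$, the labels are independent. Position $a$ is therefore chosen with probability

$$w_a=\sum_{l=1}^V\mu_a(l)\prod_{c<a}\mu_c([l-1])\prod_{c>a}\mu_c([l]).$$

Cumulative sums in $l$, with prefix and suffix products in $a$, give all the $w_a$ in $O(nV)$ operations. Within the same bound we obtain

$$\pi(i\mid\omega)=\sum_{a=1}^n w_a\Big(\kappa(\omega_a)\mathbf 1[\omega_a=i]+\big(1-\kappa(\omega_a)\big)\rho(i)\Big)\quad\text{for all }i.\qquad\blacksquare$$

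## C Proof of the Residual Formula

The remaining appendices concern only the convex form of the theorem. We first prove Lemma 6.1.

*Proof.* Every set $W$ satisfies $r(W)\ge q(W)^n$, because $X\in W^n$ forces $X_A\in W$. Since $H$ minimizes $\psi$, Appendix B gives

$$-\psi(H)\le r(H)-p(H)\le D(r)=-\psi(H).$$

Both inequalities are thus equalities. The first says that, almost surely, $X_A\in H$ only when $X\in H^n$. The second says that $r\ge p$ on $H$ and $r\le p$ elsewhere, so only tokens of $H$ are ever rejected. Let $Z$ be $X_A$ if it is kept, and $0$ otherwise. Then $Z\in N(X)$ almost surely, so the joint law of $(Z,X)$ is a split. Its row sums are $\min(p,r)$, which equals $p$ on $H$. This proves feasibility.

Now let $h$ be as in Appendix B, with $h=0$ if no token ends over. If $H$ is a prefix, then $H\supseteq[h]$, since $r\le p$ outside $H$. For $k\ge h$, put $d_k=p([k])-r([k])$. As $r\le p$ beyond $h$, every $W\supseteq[k]$ satisfies

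$$\psi(W)\ge p(W)-r(W)\ge d_k.$$

Let $l+1$ be the first token after $k$ that ends under, with $l=V$ if there is none. Then $d_l=d_k$. If $l<V$, token $l+1$ is under throughout the scan. It never gives mass away, and in later rounds line 5 prefers it to every token of $[l]$. In either case no transfer crosses the boundary of $[l]$, so $r([l])=q([l])^n$ and $\psi([l])=d_l=d_k$.

Hence both minima defining $m_k$ equal $d_k$. For $j\notin H$ we conclude that $p(j)-b(j)=d_j-d_{j-1}=m_j-m_{j-1}$. $\blacksquare$

## D Proof of the Convex Solver

Here, we prove Theorem 6.2. The key point is that the untruncated objective is a sum of nonnegative terms.

*Proof.* Write $F=F_U$, so that $\partial_iF(x)=\sum_{\omega\in\Omega}S^x_{i,\omega}-b(i)$. Let $S$ be a split with row sums $b$. Tokens of $U$ are options only for tuples in $\Omega$, and $x_0=0$, so

$$F(x)=\sum_{\omega\in\Omega}\sum_{i\in N(\omega)}S_{i,\omega}\Big(\log\sum_{j\in N(\omega)}e^{x_j}-x_i\Big)\ge0.$$

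For $\lambda>0$, the function $F(x)+\lambda\|x\|_2^2$ therefore has a minimizer. At that point $\lambda\|x\|_2^2\le F(0)$, and so

$$\|\nabla F(x)\|_2=2\lambda\|x\|_2\le2\sqrt{\lambda F(0)}.$$

Letting $\lambda\to0$ shows that $\inf_x\|\nabla F(x)\|_1=0$.

Next, we have $\nabla F-\nabla F_T=u-v$, where for $i\in U$,

$$u(i)=\sum_{\omega\in\Omega\setminus\Omega_T}S^x_{i,\omega},\qquad v(i)=b(i)\,\mathbf 1[i\notin T].$$

Both vectors are nonnegative, and $\|u\|_1\le\eta_T$. Also $\|v\|_1\le\eta_T$, because $S$ gives tokens of $U\setminus T$ mass only from tuples in $\Omega\setminus\Omega_T$. Thus $\|\nabla F\|_1\le\|\nabla F_T\|_1+2\eta_T$, which is the second claim.

Finally, $\nabla F_T$ is supported on $T$, where $v$ vanishes. Hence $\|\nabla F_T\|_1\le\|\nabla F\|_1+\eta_T$, and taking the infimum gives the first claim. $\blacksquare$

## E Proof of the Error Bounds

Here, we prove Lemma 6.3.

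*Proof.* Let $s$ be the row sums of $S$. Every split gives $\mathcal V\setminus H$ total mass $1-q(H)^n$. Hence $b(\mathcal V)=1+\psi(H)=\alpha^*$, and

$$\Delta:=s(\mathcal V)-\alpha^*=s(H)-b(H)\quad\text{satisfies}\quad|\Delta|\le e_{\rm in}.$$

If $\alpha^*<1$, then $\rho_b$ is a distribution supported outside $H$. If $\alpha^*=1$, then $b=p$, and the dummy has no mass because $H=\emptyset$. In both cases $C$ is nonnegative with second marginal $p_{\rm draft}$. Its first marginal is

$$s+\big(1-s(\mathcal V)\big)\rho_b=p+(s-b)-\Delta\rho_b,$$

which is within $e_{\rm out}+2e_{\rm in}$ of $p$ in L1 distance.

Resampling occurs only when $\omega\in H^n$, and it returns a token outside $H$, which is not a draft. The acceptance rate is therefore $s(\mathcal V)=\alpha^*+\Delta$. $\blacksquare$
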